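# Contractible Lyapunov level sets and exponential coordinates for input-to-state stable semilinear systems in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $\dot x=Ax+Bf(x,u)$ on a separable infinite-dimensional Banach space, where $A$ generates an arbitrary $C_0$-semigroup, $B$ is $\infty$-admissible, and $f$ is Lipschitz continuous on bounded sets. We prove that input-to-state stability (ISS) is equivalent to the existence of an ISS Lyapunov function with contractible level sets. We deduce that ISS is equivalent to exponential ISS, with overshoot arbitrarily close to one, after a homeomorphic change of the state. No compactness or backward uniqueness is assumed.

Both results fail for abstract control systems with a Lipschitz flow. We construct a uniformly globally asymptotically stable system of this kind on a Hilbert space for which every Lyapunov function has disconnected level sets, and which no homeomorphism of the state space makes even locally exponentially stable.

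## 1. Introduction

Input-to-state stability (ISS), due to Sontag [16], allows an arbitrary decay rate and an arbitrary nonlinear overshoot. One justification for this generality is that ISS is what remains of exponential stability when no coordinates are preferred. Grüne, Sontag and Wirth [8] made this precise for ordinary differential equations (ODEs) in $\mathbb R^n$, $n\ne4,5$: every ISS system is exponentially ISS after a change of variables.

**Lyapunov functions and coordinates.** The argument in [8] starts from the smooth Lyapunov function of [17]. Its level sets are homotopy spheres by a theorem of Wilson [18], and its gradient flow supplies polar coordinates. Kvalheim and Sontag [10] removed the restriction on $n$ from this construction at the level of homeomorphisms. These proofs use smoothness, compact level sets and an invertible flow.

**Converse ISS Lyapunov theory** in infinite dimensions was developed for semilinear equations with distributed inputs in [13]. Recently, Bachmann and Mironchenko [2] used trajectory-dominated inputs to construct Lipschitz coercive ISS Lyapunov functions for abstract systems with a suitably Lipschitz flow, including linear systems with $\infty$-admissible input operators. Such functions cannot always be chosen quadratic, even for linear systems [12].

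This raises the question of what shape the Lyapunov functions in [2] can have. *Can their level sets be made to look like spheres, so that ISS is again exponential ISS in other coordinates?* The finite-dimensional tools are unavailable. Moreover, a state need not have a past, so decay along trajectories does not prevent a Lyapunov function from having a local maximum.

**Contribution.** *We show that the answer is positive for semilinear evolution equations and negative for the abstract class of [2].*

Section 2 introduces the systems $\dot x=Ax+Bf(x,u)$ on a separable infinite-dimensional Banach space $X$. They contain both classes of equations treated in [2]. Since the unit sphere of $X$ is contractible, the counterpart of Wilson's theorem is contractibility of the level sets. In Section 3 we construct an ISS Lyapunov function with this property.

The proof rests on a dichotomy. If the semigroup is surjective, every state has a past that can be selected continuously. Otherwise, all trajectories immediately enter a subspace of infinite codimension, and we use the remaining directions to rebuild the Lyapunov function.

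In Section 4 we deduce that, for every ISS system of this class and every $\varepsilon>0$, there are a homeomorphism $h$ of $X$ and $\gamma\in\mathcal K_\infty$ with
$$
\|h(\phi(t,x,u))\|\le\max\{(1+\varepsilon)e^{-t}\|h(x)\|,\ \gamma(\|u\|_\infty)\}.\tag{1}
$$
To our knowledge, such results were previously available for general nonlinear systems only in finite dimensions. Unlike [8], we obtain neither $\varepsilon=0$ nor smoothness of $h$.

In Section 5 we construct a transport equation with a nonlinear boundary condition, coupled to an ODE, that satisfies all hypotheses of the converse theorem in [2] and for which both conclusions fail.

**Notation:** All spaces are real, and $B_R$ is the open ball of radius $R$ around zero. We write $a_+=\max\{a,0\}$. The comparison classes $\mathcal P,\mathcal K_\infty,\mathcal{KL}$ are as in [2]. An $\ell^2$-manifold is a separable metrizable space locally homeomorphic to $\ell^2$.

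## 2. Semilinear control systems

Let $X,U,Z$ be Banach spaces and $\mathcal U=L^\infty(\mathbb R_+,U)$. We study
$$
\Sigma:\qquad \dot x=Ax+Bf(x,u),\qquad u\in\mathcal U .
$$

**Assumption 2.1.**

(i) $X$ is separable and infinite-dimensional, and $A$ generates a $C_0$-semigroup $T$ on $X$, with extrapolation space $X_{-1}$.

(ii) $B\in L(Z,X_{-1})$ is $\infty$-admissible, that is,
$$\Phi_tv:=\int_0^tT_{-1}(t-s)Bv(s)\,ds\in X\quad\text{for all }t\ge0,\ v\in L^\infty(\mathbb R_+,Z).$$

(iii) $f:X\times U\to Z$ is Lipschitz continuous on bounded sets.

The choice $f(x,u)=u$ gives the linear systems of [2, Sec. 5], and $B=I$ gives those of [2, Sec. 6]. Semilinear boundary control systems $\dot x=Ax+g(x,u)+B_0u$ with $\infty$-admissible $B_0$ are included as well.

By [1, Cor. 1.2 and Rem. 2.2(b)], the map $t\mapsto\Phi_tv$ is continuous, and the nondecreasing function $k(t):=\|\Phi_t\|_{L(L^\infty,X)}$ satisfies
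$$
k(t)\to0\quad\text{as }t\searrow0.\tag{2}
$$
Hence the contraction principle gives unique maximal mild solutions $\phi(\cdot,x,u)$. They are continuous and can be continued as long as they are bounded; see [11] and [1, Rem. 2.2(c)].

**Definition 2.2.** $\Sigma$ is *ISS* if all solutions are global and
$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|_\infty)$$
for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. If this holds without the last term for a given family of inputs, the system is *uniformly globally asymptotically stable (UGAS)* for that family.

**Definition 2.3.** A continuous $V:X\to\mathbb R_+$ is an *ISS Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ and $\alpha_3\in\mathcal P$ such that
$$
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad x\in X,\tag{3}
$$
and $V(x)\ge\chi(\|u\|_\infty)$ implies $\dot V_u(x)\le-\alpha_3(V(x))$. Here $\dot V_u(x)$ is the upper right Dini derivative of $V(\phi(\cdot,x,u))$ at zero.

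**Definition 2.4.** A *change of coordinates* is a homeomorphism $h:X\to X$ such that $\|h(\cdot)\|$ satisfies bounds of the form (3).

These bounds ensure that both $h$ and $h^{-1}$ preserve ISS.

## 3. ISS Lyapunov functions with contractible level sets

**Theorem 3.1** (Contractible level sets). *Let Assumption 2.1 hold and let $\Sigma$ be ISS. Then there are $\chi\in\mathcal K_\infty$ and an ISS Lyapunov function $W$, Lipschitz continuous on bounded sets, such that every level set $\{W=a\}$, $a>0$, is contractible and*
$$
W(\phi(t,x,u))\le\max\{e^{-t}W(x),\ \chi(\|u\|_\infty)\}\tag{4}
$$
*for all $t\ge0$, $x\in X$, $u\in\mathcal U$.*

The theorem follows from Lemma 3.3 together with Proposition 3.5 if $T(1)$ is surjective, and with Proposition 3.8 otherwise. Its hypotheses are in force throughout this section.

### 3.1. Reduction to trajectory-dominated inputs

We first normalize the system. For a large $\omega$, replace $(A,B,Z,f)$ by
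$$(A-\omega I,\ (B,I),\ Z\times X,\ (f,\omega x)).$$
This does not change the solutions. Theorem 3.1 is also unaffected by passing to the equivalent norm $\sup_{t\ge0}e^t\|T(t)x\|$, formed with the new semigroup. We give $Z\times X$ the maximum norm. Thus, in this section, $k$ is bounded and
$$
\|T(t)\|\le e^{-t},\qquad \Phi_t(0,w)=\int_0^tT(t-s)w(s)\,ds .
$$

By [2, Lem. 4.5], there is a locally Lipschitz $\eta\in\mathcal K_\infty$ such that $\Sigma$ is UGAS for the inputs satisfying $\|u(t)\|\le\eta(\|\phi(t,x,u)\|)$ almost everywhere. Following [17] and [2], we let $\psi(t,x,d)$ be the solution of
$$
\dot x=Ax+Bf\big(x,d\,\eta(\|x\|)\big),\qquad d\in\mathcal U,\ \|d\|_\infty\le1.\tag{5}
$$
On compact intervals, solutions of (5) are trajectories of $\Sigma$ with trajectory-dominated inputs. They are therefore global, and (5) is UGAS.

All solutions starting in $B_R$ stay in a ball on which the nonlinearity of (5) has a Lipschitz constant $L_R$ independent of $d$. If $L_Rk(\tau)\le\frac12$, the integral equation shows that the distance between two such solutions with the same $d$ at most doubles on any interval of length $\tau$. It also gives, for $x,y\in B_R$,
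$$
\|\psi(\tau,x,d)-\psi(\tau,y,d)-T(\tau)(x-y)\|\le2L_Rk(\tau)\|x-y\|.\tag{6}
$$
In particular, the flow of (5) is Lipschitz continuous on compact intervals in the sense of [2, Def. 3.6].

**Definition 3.2.** An *exponential Lyapunov function* is a function $V$ that is Lipschitz continuous on bounded sets, satisfies (3), and obeys $V(\psi(t,x,d))\le e^{-t}V(x)$ for all $t,x,d$.

**Lemma 3.3.** *An exponential Lyapunov function exists. Every exponential Lyapunov function $W$ satisfies (4) and is an ISS Lyapunov function for $\Sigma$.*

*Proof.* Existence follows from [2, Thm. 3.9] applied to (5); the rate $e^{-t}$ is obtained in Step 2.2 of its proof.

Put $\chi=\alpha_2\circ\eta^{-1}$ and $x(s)=\phi(s,x,u)$. Suppose that $W(x(t))>\chi(\|u\|_\infty)$, and let $t_0\ge0$ be minimal such that this inequality holds on $(t_0,t]$. On that interval $\eta(\|x(s)\|)>\|u\|_\infty$, so $x(\cdot)$ solves (5) with $d=u/\eta(\|x(\cdot)\|)$. Hence
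$$W(x(t))\le e^{-(t-t_0)}W(x(t_0)).$$
If $t_0>0$, then $W(x(t_0))=\chi(\|u\|_\infty)$, a contradiction. Thus $t_0=0$, and (4) holds. By (4), $W(x)\ge2\chi(\|u\|_\infty)$ implies $\dot W_u(x)\le-W(x)$. ∎

Write $\psi_t=\psi(t,\cdot,0)$, and let $W$ be an exponential Lyapunov function. If $W(x)\ge a>0$, there is a unique $t_a(x)\ge0$ with $W(\psi_{t_a(x)}x)=a$. This time depends continuously on $x$, because the flow is jointly continuous and $W$ decreases strictly along it away from zero. Thus
$$r_a(x):=\psi_{t_a(x)}x$$
retracts $\{W\ge a\}$ onto $\{W=a\}$, and $r_a\circ r_b=r_a$ on $\{W\ge b\}$ for $b\ge a$.

**Lemma 3.4.** *Let $R$ be so large that $W\ge a$ on $X\setminus B_R$. Suppose there is a continuous $\sigma:\{W=a\}\to X\setminus B_R$ such that $r_a\circ\sigma$ is homotopic to the identity. Then $\{W=a\}$ is contractible.*

*Proof.* The unit sphere of an infinite-dimensional normed space is contractible (see, e.g., [4]), and hence so is $X\setminus B_R$. Therefore $r_a\circ\sigma$ is null-homotopic. ∎

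For the rest of this section, fix an exponential Lyapunov function $V$ with bounds $\alpha_1,\alpha_2$.

### 3.2. Surjective semigroups

**Proposition 3.5.** *If $T(1)$ is surjective, then $\{V=a\}$ is contractible for every $a>0$.*

*Proof.* By the Bartle–Graves theorem [3], there are $M\ge1$ and a continuous $Q:X\to X$ with $T(1)Q(y)=y$ and $\|Q(y)\|\le M\|y\|$. For $0<\tau\le1$, the map $Q_\tau=T(1-\tau)Q$ is a right inverse of $T(\tau)$ with the same bound.

Put $b=\alpha_2(\alpha_1^{-1}(a))$, $R_0=\alpha_1^{-1}(b)$ and $R=(2+4M)R_0$. Choose $\tau\in(0,1]$ with $2L_Rk(\tau)\le1/(2M)$. For $y\in\{V\le b\}$ we use the iteration of Graves [7]:
$$
x_0=y,\qquad x_{n+1}=x_n+Q_\tau(y-\psi_\tau x_n).
$$
We have $\|y-\psi_\tau y\|\le2R_0$. As long as the iterates lie in $B_R$, (6) gives
$$
\|y-\psi_\tau x_{n+1}\|\le\frac{\|x_{n+1}-x_n\|}{2M}\le\tfrac12\|y-\psi_\tau x_n\|.
$$
By induction, $\|x_{n+1}-x_n\|\le2^{1-n}MR_0$ and all iterates lie in $B_R$. They converge uniformly to a continuous map $\sigma_0$ on $\{V\le b\}$ with $\psi_\tau\sigma_0(y)=y$. In particular, $V(\sigma_0(y))\ge e^\tau V(y)$.

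If $0<a'\le a''\le\min\{b,e^\tau a'\}$, then $r_{a''}\circ\sigma_0$ maps $\{V=a'\}$ into $\{V=a''\}$ and is a right inverse of $r_{a'}$. Composing finitely many such maps gives a continuous $\sigma:\{V=a\}\to\{V=b\}$ with $r_a\circ\sigma=\mathrm{id}$. Since $\|x\|\ge\alpha_1^{-1}(a)$ on $\{V=b\}$, Lemma 3.4 applies. ∎

### 3.3. Non-surjective semigroups

Now we replace $V$ by a function that also penalizes the distance to a linear reachability set. The sets $\mathcal R_t=\{\Phi_tv:\|v\|_\infty\le1\}$ are convex, symmetric, uniformly bounded and increasing in $t$. They satisfy $\mathcal R_{s+t}=T(t)\mathcal R_s+\mathcal R_t$. Define
$$
\mathcal R=\overline{\bigcup_{t\ge0}\mathcal R_t},\qquad Y=\bigcup_{c>0}c\mathcal R,\qquad\rho_c(x)=\operatorname{dist}(x,c\mathcal R).
$$
Then $T(t)\mathcal R+\mathcal R_t\subset\mathcal R$, and $Y$ is a linear subspace. The function $\rho_c$ is convex and 1-Lipschitz. It is nonincreasing and Lipschitz in $c$, uniformly in $x$.

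**Lemma 3.6.**

(i) *If $T(1)$ is not surjective, then $Y$ has infinite codimension in $X$.*

(ii) *If $\|v\|_\infty\le c/2$, then for all $x\in X$ and $t\ge0$,*
$$
\rho_c(T(t)x+\Phi_tv)\le\big(\rho_c(x)-ct/2\big)_+ .\tag{7}
$$

*Proof.* (i). Normed by the gauge of $\mathcal R$, the space $Y$ is a Banach space continuously embedded in $X$. It contains $D(A)$, since
$$-A^{-1}x=\lim_{t\to\infty}\Phi_t(0,x)\in\|x\|\mathcal R.$$
Suppose that $Y$ has a finite-dimensional algebraic complement $Y'$. The open mapping theorem, applied to the sum map $Y\times Y'\to X$, shows that $Y$ is closed. Being dense, $Y$ equals $X$, and the closed unit ball lies in some $c\mathcal R$.

By (2), choose $t>0$ with $ck(t)\le\frac14$. Every unit vector is within $\frac14$ of $c\mathcal R_{s+t}$ for some $s$, and hence within $\frac12$ of $T(t)(c\mathcal R)$. Since $\mathcal R$ is bounded, successive approximation shows that $T(t)$ is surjective. Then $T(nt)=T(1)T(nt-1)$ is surjective for large $n$, and so is $T(1)$.

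(ii). Write $x=y+z$ with $y\in c\mathcal R$. If $z=0$, both sides of (7) vanish. Otherwise put $t_*=2\|z\|/c$, and let $w(s)=T(s)z/t_*$ for $s<t_*$ and $w(s)=0$ afterwards. Then $\|w\|_\infty\le c/2$ and
$$
T(t)x+\Phi_tv=\big[T(t)y+\Phi_t(v+(0,w))\big]+(1-t/t_*)_+T(t)z .
$$
The bracket belongs to $c\mathcal R$, and the last term has norm at most $(\|z\|-ct/2)_+$. Take the infimum over $y$. ∎

Let $C$ be a nondecreasing function such that the nonlinearity of (5) is bounded by $C(a)$ on $\{V\le a\}$. The next lemma measures how deep a point lies in this set, with a Lipschitz constant independent of $a$.

**Lemma 3.7.** *There are $\delta:X\times\mathbb R_+\to\mathbb R$, a function $\kappa\in C^1(\mathbb R_+)$ with $\kappa'>0$, and a nondecreasing $\mu:\mathbb R_+\to\mathbb R_+$ such that:*

(i) *$\delta$ is 2-Lipschitz in $x$, and Lipschitz in $a$ on bounded intervals, uniformly in $x$. The difference $\delta(x,a)-\kappa(a)$ is nondecreasing in $a$.*

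(ii) *$\delta(x,a)$ has the sign of $a-V(x)$, and $\delta(0,\cdot)\in\mathcal K_\infty$.*

(iii) *$\delta(\psi(t,x,d),a)\ge\delta(x,a)-\mu(a)t$ for all $t,x,d,a$.*

*Proof.* Choose a continuous $\ell\ge1$ such that $V$ is $\ell(s)$-Lipschitz on the ball of radius $\alpha_1^{-1}(s)+1$, and put $\kappa(a)=\int_0^a ds/\ell(s)$. The pointwise Lipschitz constant of $\kappa\circ V$ is at most one everywhere, so $\kappa\circ V$ is 1-Lipschitz.

As $\kappa$ may be bounded, we need a second term. For $j\in\mathbb N$ let $a_j=\alpha_2(j)$. By (2), choose $\mu_j\ge0$ with $C(a_j)k(t)\le1+\mu_jt$ for all $t\ge0$. Define
$$
n_j(x)=\sup\{\|T(t)x+\Phi_tv\|-\mu_jt:\ t\ge0,\ \|v\|_\infty\le C(a_j)\}.
$$
This function is 1-Lipschitz, and $\|x\|\le n_j(x)\le\|x\|+1$. Concatenating inputs gives
$$
n_j(T(t)x+\Phi_tv)\le n_j(x)+\mu_jt\qquad\text{if }\|v\|_\infty\le C(a_j).\tag{8}
$$
Now set
$$
\begin{aligned}
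\delta_j(x,a)&=\big(j\min\{1,(a-a_j)_+\}-n_j(x)\big)_+,\\
\delta(x,a)&=\kappa(a)-\kappa(V(x))+\max_j\delta_j(x,a).
\end{aligned}
$$
Only the finitely many $j$ with $a_j<a$ contribute, and (i) follows.

If $\delta_j(x,a)>0$, then $\|x\|<j$, so $V(x)\le a_j<a$. This proves the statement on the sign. Since $\delta(0,a_j+1)\ge j-1$, we obtain (ii).

If $\delta_j(x,a)>0$, then (8) applies to every solution of (5) starting at $x$, and gives
$$\delta_j(\psi(t,x,d),a)\ge\delta_j(x,a)-\mu_jt.$$
This inequality is trivial if $\delta_j(x,a)=0$. As $V$ does not increase along solutions, (iii) holds with $\mu(a)=\max(\{0\}\cup\{\mu_j:a_j<a\})$. ∎

**Proposition 3.8.** *If $T(1)$ is not surjective, there is an exponential Lyapunov function $W$ such that $\{W=a\}$ is contractible for every $a>0$.*

*Proof. Step 1: Construction.* Choose a nondecreasing, locally Lipschitz function $c$ on $\mathbb R_+$ with
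$$c(a)\ge\max\{2C(2a),\ \mu(a)+1\},$$
and put
$$
\Psi(x,a)=5\rho_{c(a)}(x)-\delta(x,a).
$$
Then $\Psi$ is 7-Lipschitz in $x$, and $\Psi(x,a)+\kappa(a)$ is nonincreasing in $a$. There is a continuous $\Lambda\ge1$ such that $\Psi(x,\cdot)$ is $\Lambda(a)$-Lipschitz on $[0,a]$ for all $x$. Moreover,
$$
\Psi(x,V(x))\ge0,\qquad\Psi(x,a)\le7\|x\|-\delta(0,a).\tag{9}
$$
Hence $\Psi(x,\cdot)$ has a unique zero $W_0(x)$, and $\Psi(x,a)$ has the sign of $W_0(x)-a$. By (9),
$$V(x)\le W_0(x)\le\delta(0,\cdot)^{-1}(7\|x\|).$$
If $a=W_0(x)\le b=W_0(y)$, then
$$\kappa(b)-\kappa(a)\le\Psi(y,a)-\Psi(y,b)=\Psi(y,a)-\Psi(x,a)\le7\|x-y\|.$$
Thus $W_0$ is Lipschitz continuous on bounded sets.

*Step 2: Decay.* Let $a=W_0(x)>0$, $x(t)=\psi(t,x,d)$ and $0\le t\le\ln2$. Put
$$a'=\max\{e^{-t}a,\ a-t/\Lambda(a)\}\in[a/2,a].$$
Then $V(x(t))\le a'$, and the nonlinearity is bounded along the solution by $C(a)\le c(a')/2$.

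If $\rho_{c(a')}(x(t))=0$, then $\Psi(x(t),a')\le0$ by Lemma 3.7(ii). Otherwise, (7) and Lemma 3.7(iii) give
$$
\Psi(x(t),a')\le\Psi(x,a')-\tfrac52c(a')t+\mu(a')t\le\Lambda(a)(a-a')-t\le0 .
$$
In both cases $W_0(x(t))\le a'$. The upper Dini derivative of $W_0$ along (5) is therefore at most $-\min\{W_0,1/\Lambda(W_0)\}$.

Let $\zeta(a)=a\exp\int_0^a\Lambda(s)\,ds$ and $W=\zeta\circ W_0$. Since $\zeta'(a)/\zeta(a)=1/a+\Lambda(a)$, the Dini derivative of $W$ is at most $-W$. As $W$ is continuous along solutions, it is an exponential Lyapunov function. It has the same level sets as $W_0$.

*Step 3: Two auxiliary maps.* Fix $a>0$, and write $K=c(a)\mathcal R$ and $\rho=\rho_{c(a)}$.

There is a dense sequence $(\xi_i)$ in $X$ that is linearly independent modulo $Y$. Indeed, choose $\xi_i$ in the $i$-th member of a countable base and outside $Y+\operatorname{span}\{\xi_1,\dots,\xi_{i-1}\}$, which is a proper subspace by Lemma 3.6(i). Take a locally finite partition of unity $(\lambda_i)$ on $X\times(0,\infty)$ subordinate to the sets $\{(x,s):\|x-\xi_i\|<s\}$. Then $g=\sum_i\lambda_i\xi_i$ is continuous and
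$$
g(x,s)\notin Y,\qquad\|g(x,s)-x\|\le s .
$$
Similarly, the open sets $\{y:\|y-z\|<2\rho(y)\}$, $z\in K$, cover $X\setminus K$. Since $K$ is convex, a partition of unity gives a continuous $\pi:X\setminus K\to K$ with $\|y-\pi(y)\|\le2\rho(y)$.

*Step 4: Moving the level set to infinity.* Put $H(x,0)=x$ and, writing $g=g(x,s)$,
$$
H(x,s)=g+8s\,\frac{g-\pi(g)}{\rho(g)},\qquad s>0 .
$$
We have $\|H-g\|\le16s$ and $\|H-x\|\le17s$, so $H$ is continuous on $X\times\mathbb R_+$.

With $\lambda=8s/\rho(g)$, we have $g=(H+\lambda\pi(g))/(1+\lambda)$. Convexity of $\rho$ and $\rho(\pi(g))=0$ yield $\rho(H)\ge\rho(g)+8s$. Since $\delta$ is 2-Lipschitz,
$$
\Psi(H(x,s),a)\ge\Psi(g,a)+40s-32s\ge\Psi(x,a)+s .
$$
If $W_0(x)=a$, it follows that $W_0(H(x,s))\ge a$ for all $s$, and $\|H(x,s)\|\ge s/7$ by (9). Lemma 3.4 now applies to the level $\zeta(a)$ of $W$, with $\sigma=H(\cdot,s_1)$ for large $s_1$ and the homotopy $r_{\zeta(a)}\circ H(\cdot,s)$, $0\le s\le s_1$. ∎

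## 4. Exponential ISS after a change of coordinates

We return to the original norm of $X$.

**Theorem 4.1** (ISS characterization). *Under Assumption 2.1, the following statements are equivalent:*

(i) *$\Sigma$ is ISS.*

(ii) *$\Sigma$ has an ISS Lyapunov function that is Lipschitz continuous on bounded sets and has contractible level sets.*

(iii) *All solutions are global, and for every $\varepsilon>0$ there are a change of coordinates $h$ and $\gamma\in\mathcal K_\infty$ such that (1) holds for all $t\ge0$, $x\in X$, $u\in\mathcal U$.*

In place of the gradient flow used in [8], we rely on the following known result.

**Proposition 4.2.** *Let $F:M\to N$ be a continuous map between $\ell^2$-manifolds. Suppose that the topology of $N$ has a base of open sets whose preimages are nonempty and contractible. Then, for every open cover $\mathcal O$ of $N$, there is a homeomorphism $G:M\to N$ such that, for each $z\in M$, the points $F(z)$ and $G(z)$ lie in a common member of $\mathcal O$.*

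The hypothesis makes $F$ a fine homotopy equivalence [15, Sec. 6.7]; see [9] for the earlier case of closed maps. The conclusion is then Ferry's approximation theorem for $\ell^2$-manifolds [6, Sec. 3].

*Proof of Theorem 4.1.* Theorem 3.1 gives (i)⇒(ii), the direct Lyapunov theorem [2, Thm. 2.12] gives (ii)⇒(i), and Definition 2.4 gives (iii)⇒(i). To prove (i)⇒(iii), let $W$ be the function constructed in Section 3.

*Step 1: Shells are contractible.* Let $0<a<b$. If $a'$ is the minimum of $W$ on a compact subset of $\{a<W<b\}$, the homotopy $\psi_{\theta t_{a'}(x)}x$, $0\le\theta\le1$, moves this subset within the shell into the contractible set $\{W=a'\}$. So the shell is path connected and has trivial homotopy groups. As a nonempty open subset of $X$, it has the homotopy type of a CW complex. By Whitehead's theorem, it is contractible.

*Step 2: Two homeomorphisms.* Let $E=X\setminus\{0\}$, and let $S$ be the unit sphere, which is locally homeomorphic to a closed hyperplane. Every separable infinite-dimensional Banach space is homeomorphic to $\ell^2$ by Kadec's theorem (see [5]). Thus $E$, $E\times S$ and $\mathbb R\times S$ are $\ell^2$-manifolds. Consider
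$$
\begin{aligned}
F_1&:E\times S\to E,&F_1(x,z)&=x,\\
F_2&:E\times S\to\mathbb R\times S,&F_2(x,z)&=(\ln W(x),z).
\end{aligned}
$$
Under $F_1$, preimages of open balls contained in $E$ are contractible, because $S$ is. Under $F_2$, preimages of products of bounded open intervals with contractible open subsets of $S$ are contractible by Step 1.

Put $\epsilon=\frac14\ln(1+\varepsilon)$. Apply Proposition 4.2 to the covers by the sets $\{\ln W\in J\}$ and $J\times S$, respectively, where $J$ runs through the open intervals of length $\epsilon$. We obtain homeomorphisms $G_1:E\times S\to E$ and $(\vartheta,\omega):E\times S\to\mathbb R\times S$ with
$$
|\ln W(G_1(x,z))-\ln W(x)|<\epsilon,\qquad|\vartheta(x,z)-\ln W(x)|<\epsilon .
$$

*Step 3: The change of coordinates.* The map $h=(e^{\vartheta}\omega)\circ G_1^{-1}$ is a homeomorphism of $E$, and
$$
e^{-2\epsilon}W(x)\le\|h(x)\|\le e^{2\epsilon}W(x).
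$$
Set $h(0)=0$. By (3), both $h$ and $h^{-1}$ are continuous at zero, and $h$ is a change of coordinates. Finally, (4) gives (1) with $\gamma=e^{2\epsilon}\chi$. ∎

**Remark 4.3.** The radial homeomorphism $u\mapsto\gamma(\|u\|)u/\|u\|$ of $U$ turns the gain in (1) into the identity. Under Assumption 2.1, every ISS system therefore has decay rate one, gain one and overshoot at most $1+\varepsilon$ in suitable coordinates.

## 5. A counterexample for abstract control systems

The converse theorem [2, Thm. 4.4] requires no equation, only a continuous control system with a suitably Lipschitz flow. We now show that this is not enough for our results. The example does not depend on its input, so UGAS and ISS coincide.

**Theorem 5.1.** *On a separable Hilbert space $X$ there is a UGAS continuous control system $\phi(t,x)$, independent of the input, whose flow is Lipschitz continuous in $x$ on bounded sets, uniformly on compact time intervals, and which has the following properties:*

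(i) *Every ISS Lyapunov function has disconnected level sets at arbitrarily small positive levels.*

(ii) *There are no homeomorphism $h:X\to X$ with $h(0)=0$ and constants $M,\lambda>0$ such that $\|h(\phi(t,x))\|\le Me^{-\lambda t}\|h(x)\|$ for all $t\ge0$ and all $x$ near zero.*

Such a system satisfies the hypotheses of [2, Thm. 4.4] for every margin $\eta$. It therefore has an ISS Lyapunov function that is Lipschitz continuous on bounded sets.

The idea is to take a gradient flow whose potential has local maxima, and to expel the state from all nonzero critical points through a boundary condition.

*Proof. Step 1: The system.* By [14] and [4], there is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its sphere. Extend it by the identity to a Lipschitz map $G:\ell^2\to\ell^2$. Put $G_\nu(v)=\nu G(v/\nu)$ for $\nu>0$, and $G_0=\mathrm{id}$. Then
$$|G_\nu(v)|=\max\{|v|,\nu\}.$$
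The map $(\nu,v)\mapsto G_\nu(v)$ is positively homogeneous. It is Lipschitz with constant $\operatorname{Lip}G$ in $v$. Since $G_\nu(v)=v$ for $\nu\le|v|$, it is also Lipschitz with constant $1+\operatorname{Lip}G$ in $\nu$.

Let $X=\mathbb R\times L^2(0,1;\ell^2)$, and write $x=(s,w)$, $q=\|w\|^2$ and $p=(1,0)$. For $n\ge0$, define
$$
\varrho_n(x)=\|2^nx-p\|,\qquad m_n=(1-100\varrho_n^2)_+,\qquad P(x)=\|x\|^2+\sum_{n\ge0}4^{-n}m_n(x)^2 .
$$
The $m_n$ have disjoint supports, and $\|x\|^2\le P(x)\le3\|x\|^2$. As a function of $(s,q)\ne(0,0)$, the potential $P$ is $C^1$, with
$$
P_s=2s-400\sum_n2^{-n}(2^ns-1)m_n,\qquad P_q=1-200\sum_nm_n .
$$
Let $J=[0,\frac1{100}]\cup[\frac12,\frac9{10}]$, and put
$$
F(x)=-\|x\|P_s,\qquad b(x)=-2\|x\|P_q,\qquad\nu(x)=\sum_n2^{-n}\operatorname{dist}(m_n(x),J).
$$
Each of $P_s-2s$, $\|x\|\sum_nm_n$ and $\nu$ is a sum of disjointly supported terms $2^{-n}g(2^nx)$ with a fixed Lipschitz $g$. Hence $F,b,\nu$ are Lipschitz continuous on bounded sets. The system is
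$$
\dot s=F(x),\qquad\partial_tw+\partial_zw=b(x)w,\qquad w(t,0)=G_{\nu(x(t))}\big(w(t,1)\big).\tag{10}
$$

*Step 2: Well-posedness.* We define solutions along characteristics. For $t\le1$, put $E(t)=\exp\int_0^tb(x(\theta))\,d\theta$ and $\tilde\nu(t)=\nu(x(t))/E(t)$. Then (10) means
$$
s(t)=s_0+\int_0^tF(x(\theta))\,d\theta,\qquad
w(t,z)=E(t)\begin{cases}w_0(z-t),&z>t,\\ G_{\tilde\nu(t-z)}\big(w_0(1-t+z)\big),&z<t.\end{cases}
$$
For a continuous path $x(\cdot)$, the right-hand sides define a continuous path in $X$, with
$$
q(t)=E(t)^2\Big(q(0)+\int_0^t\big(\tilde\nu(\theta)^2-|w_0(1-\theta)|^2\big)_+\,d\theta\Big).\tag{11}
$$
For two paths $x,\hat x$ and two initial states in a fixed ball, the right-hand sides differ at time $t$ by at most
$$
C\|x_0-\hat x_0\|+C\Big(\int_0^t\|x(\theta)-\hat x(\theta)\|^2d\theta\Big)^{1/2},
$$
where $C$ depends only on the ball. The contraction principle gives a unique solution on an interval whose length depends only on a bound for $\|x_0\|$. Solutions can be restarted and continued while they are bounded. Gronwall's inequality gives Lipschitz dependence on the initial state, on compact intervals, for solutions that stay in a fixed ball. The origin is an equilibrium.

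*Step 3: UGAS.* By (11), $q$ is locally Lipschitz in time, and $\dot q=2b(x)q+j$ with $0\le j\le\nu(x)^2$. Where $\nu>0$, some $m_n$ exceeds $\frac1{100}$, so $P_q<0$. Therefore, almost everywhere while $x\neq0$,
$$
\dot P\le-\|x\|N,\qquad N:=P_s^2+4qP_q^2 .\tag{12}
$$
In particular, $\|x(t)\|\le\sqrt3\|x_0\|$. Solutions are thus global, and the flow has the stated Lipschitz property.

We claim that
$$
x\ne0,\ N(x)=0\quad\Longrightarrow\quad q=0,\ \nu(x)>0.\tag{13}
$$
If all $m_n$ vanish, then $N=4\|x\|^2>0$. If $0<m_n\le\frac1{100}$, then $2^nP_s\ge1.8-0.4>0$. So $N=0$ forces $m_n>\frac1{100}$ for some $n$, whence $P_q\ne0$ and $q=0$. If in addition $m_n\in[\frac12,\frac9{10}]$, then $|2^ns-1|\ge0.03$, and $2^n|P_s|\ge6-2.2>0$. Thus $m_n\notin J$, which proves (13).

Next fix $0<c_1<c_2$. We show that $P(x(0))-P(x(1))$ has a positive lower bound over all solutions with $c_1\le P\le c_2$ on $[0,1]$. Otherwise, take a sequence of such solutions along which this difference tends to zero. The pairs $(s,q)$ are bounded and equi-Lipschitz, so a subsequence converges uniformly on $[0,1]$.

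The functions $N,b,\nu$ depend continuously on $(s,q)\neq(0,0)$. By (12), $N=0$ along the limit, and by (13), $q=0$ and $\nu>0$ there. But (11) implies
$$q(1)\ge E(1)^2\int_0^1\tilde\nu(\theta)^2\,d\theta.$$
This inequality passes to the limit, a contradiction.

Hence solutions starting in a bounded set enter any set $\{P<c_1\}$ within a uniform time and remain there. Together with $\|x(t)\|\le\sqrt3\|x_0\|$, this gives UGAS.

*Step 4: Spheres with a long past.* Let $D_n=\{\varrho_n\le0.05\}$ and $t_n=2^n/2500$. We show that
$$
\text{every }y\in\partial D_n\text{ is the endpoint of a trajectory of duration }t_n\text{ contained in }D_n.\tag{14}
$$
Replace the boundary condition in (10) by $w(t,0)=w(t,1)$. The resulting equation is a perturbation of a unitary group by a map that is Lipschitz on bounded sets. It can therefore be solved backward from $y$ while the solution is bounded. Along it, $\dot s=F$ and $\dot q=2bq$, which gives
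$$
\dot\varrho_n=\|x\|\Big(400m_n\varrho_n-2\Big\langle2^nx,\frac{2^nx-p}{\varrho_n}\Big\rangle\Big).
$$
On $\{0.04\le\varrho_n\le0.06\}$, we have $0.64\le m_n\le0.84$ and $\|2^nx\|\le1.06$. So $\nu=0$ and $0<\dot\varrho_n\le25\cdot2^{-n}$ there. The backward solution thus remains in $\{0.04\le\varrho_n\le0.05\}$ for time $t_n$. As $\nu=0$ on this set, it also solves (10). This proves (14).

*Step 5: Proof of* (i). Let $V$ be an ISS Lyapunov function. By (3), its values on $D_n$ lie in a compact subinterval of $(0,\infty)$, where $\alpha_3$ has a positive lower bound. By (14),
$$\sup_{\partial D_n}V<\sup_{D_n}V.$$
Take $a$ strictly between these numbers. The set $\{V=a\}$ avoids $\partial D_n$. By the intermediate value theorem, it meets both $D_n$ and the ray $\{-rp:r>0\}$, which lies outside $D_n$. It is therefore disconnected. Finally, $\sup_{D_n}V\to0$ as $n\to\infty$.

*Step 6: Proof of* (ii). Suppose that $h,M,\lambda$ exist. The positive numbers $h_n=\sup_{D_n}\|h\|$ tend to zero by continuity at the origin. For large $n$, we have $\|h(-p)\|>h_n$ and, by (14),
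$$
\sup_{\partial D_n}\|h\|\le Me^{-\lambda t_n}h_n\le h_n/2 .
$$
The set $\{\|h\|>h_n/2\}$ then meets $D_n$, contains $-p\notin D_n$, and avoids $\partial D_n$. But it is homeomorphic to the exterior of a ball, which is connected. This is a contradiction. ∎

## 6. Discussion and conclusion

For semilinear systems with $\infty$-admissible input operators on separable infinite-dimensional Banach spaces, ISS is exponential ISS up to a change of coordinates. Beyond the converse theorem of [2], the proof uses one structural fact: on short time intervals, the flow is a small perturbation of a single semigroup. That semigroup decides, for the whole state space at once, whether states have a past or trajectories collapse into a subspace of infinite codimension.

A general Lipschitz flow can behave differently in different regions. In (10), the spheres $\partial D_n$ have a long past inside $D_n$, although every trajectory leaves $D_n$ within a uniform time. The example violates Assumption 2.1 because its boundary nonlinearity acts on a trace, which is not a continuous function of the state. It shows that the existence of a Lipschitz coercive ISS Lyapunov function is strictly weaker than exponential ISS in some coordinates.

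We do not know whether $\varepsilon=0$ is possible in (1), which would make the norm itself an ISS Lyapunov function in the new coordinates. It is also open to us whether $h$ and $h^{-1}$ can be chosen uniformly continuous on bounded sets.

## References

[1] S. Arora, P. Preußler, F. L. Schwenninger, ISS and integral ISS coincide for linear systems with bounded inputs, arXiv:2609.40348, 2026.

[2] P. Bachmann, A. Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601, 2026.

[3] R. G. Bartle, L. M. Graves, Mappings between function spaces, Trans. Amer. Math. Soc. 72 (1952) 400–413.

[4] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983) 439–445.

[5] C. Bessaga, A. Pełczyński, Selected Topics in Infinite-Dimensional Topology, PWN, Warsaw, 1975.

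[6] S. Ferry, The homeomorphism group of a compact Hilbert cube manifold is an ANR, Ann. of Math. 106 (1977) 101–119.

[7] L. M. Graves, Some mapping theorems, Duke Math. J. 17 (1950) 111–114.

[8] L. Grüne, E. D. Sontag, F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes, Systems Control Lett. 38 (1999) 127–134.

[9] W. E. Haver, Mappings between ANRs that are fine homotopy equivalences, Pacific J. Math. 58 (1975) 457–461.

[10] M. D. Kvalheim, E. D. Sontag, Global linearization without hyperbolicity, arXiv:2502.07708, 2025.

[11] A. Mironchenko, Well-posedness and properties of the flow for semilinear evolution equations, Math. Control Signals Systems 36 (2024) 483–523.

[12] A. Mironchenko, F. L. Schwenninger, Quadratic ISS Lyapunov functions for linear analytic systems, arXiv:2303.15093.

[13] A. Mironchenko, F. Wirth, Lyapunov characterization of input-to-state stability for semilinear control systems over Banach spaces, Systems Control Lett. 119 (2018) 64–70.

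[14] B. Nowak, On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary, Bull. Acad. Polon. Sci. Sér. Sci. Math. 27 (1979) 861–864.

[15] K. Sakai, Geometric Aspects of General Topology, Springer, Tokyo, 2013.

[16] E. D. Sontag, Smooth stabilization implies coprime factorization, IEEE Trans. Automat. Control 34 (1989) 435–443.

[17] E. D. Sontag, Y. Wang, On characterizations of the input-to-state stability property, Systems Control Lett. 24 (1995) 351–359.

[18] F. W. Wilson, The structure of the level surfaces of a Lyapunov function, J. Differential Equations 3 (1967) 323–329.
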